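# A universal logarithmic correction to the replica formula for diluted Wishart matrices of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $\mathcal I_N(x)$ of eigenvalues below $x$ of a sample covariance matrix has been studied by the Coulomb gas method for Gaussian data, and by the replica method for diluted data with $d$ nonzero entries per sample on average. We prove that the two answers add up. For subgaussian weights, $x$ in the Marchenko–Pastur bulk and bounded $y$,
$$\ln \mathbb E\, e^{-y\mathcal I_N(x)}=-N\mathcal F_x(y)+\frac{y^2}{2\pi^2}\ln N+O\big(1+d^{-1/2}\ln N+Ne^{-cd}\big),$$
where $\mathcal F_x$ is the replica formula of Pérez Castillo and Metz at degree $d$. This holds for all $1\le d\le N$ if the weights are centred, and otherwise for $d\le N/2$ after an explicit rescaling of the threshold. The error is $o(\ln N)$ for $d\ge C\ln N$ and bounded for $d\ge \ln^2N$. A central limit theorem valid across the sparse-to-dense crossover follows for $d\ge C\ln N$. For bounded weights and $1\ll d\ll N$ we also find the large deviation rate function near its minimum in closed form. It is asymmetric at all bulk thresholds but at most one.

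## I. Introduction

When $N$ variables are measured $P$ times, and both numbers are large, most eigenvalues of the sample covariance matrix reflect noise. Principal component analysis keeps the directions whose eigenvalues exceed a threshold. To judge whether their number is significant, one needs its distribution in a model without correlations.

For Gaussian data the eigenvalues form a Coulomb gas. Majumdar and Vivo [1] used this to compute the large deviations of the number $\mathcal I_N(x)$ of eigenvalues below $x$. For real data they found the variance $\pi^{-2}\ln N$.

For data with many zero entries the joint law of the eigenvalues is unknown. Building on [2], Pérez Castillo and Metz [3] used imaginary replica numbers to predict that $\mathbb E e^{-y\mathcal I_N(x)}\approx e^{-N\mathcal F_x(y)}$. The function $\mathcal F_x$ is determined by distributional equations on a tree of mean degree $d$. It gives a variance linear in $N$ and shows no trace of the Coulomb logarithm. The authors point out that their derivation ignores the branches of the complex logarithm, and they ask why it nevertheless works. They also find an asymmetric rate function, which they attribute to the delta peaks of the spectrum. Later developments of the method [4] remain at the replica level.

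On the rigorous side, central limit theorems for smooth linear statistics of sparse matrices are proved in [5]. He [6] proved one for the counting function of Erdős–Rényi matrices with $N^{\delta}\le d\le N^{1-\delta}$. Variational large deviation principles are known for local statistics at fixed degree [7], and for spectra of sparse Wigner matrices with $\ln N\ll d\ll N$ [8]. These give only the leading exponential order. Tail estimates for dense Wigner counts appear in [9]. For sparse graphs, the local law holds for $d\gg\ln N$ [10], and bulk universality has recently been extended to slowly growing degrees [11]. None of these results determines the exponential moments of a sparse count to logarithmic accuracy.

Here we do so for subgaussian weights, bulk thresholds, bounded $y$ and $d\ge C\ln N$. The replica formula is correct to all orders in $1/d$. Apart from a shift of the threshold for non-centred weights, it misses one factor, $N^{y^2/2\pi^2}$, which depends neither on the degree nor on the weights. For bounded weights we also show that the asymmetry of the rate function survives when the delta peaks disappear.

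Section II defines the ensemble and the replica formula. Section III states the results, and Section IV discusses their limits. Appendix A proves the main theorem and Appendix B derives the rate function.

## II. The ensemble and the replica formula

Let $\boldsymbol\xi$ be an $N\times P$ matrix with independent entries of law $\frac dNP_\xi+(1-\frac dN)\delta_0$. Let $\mathcal I_N(x)$ count the eigenvalues of $d^{-1}\boldsymbol\xi\boldsymbol\xi^T$ smaller than $x$. We write $\xi$ for a variable of law $P_\xi$, and set
$$\alpha=P/N,\qquad \lambda_\pm=(1\pm\sqrt\alpha)^2,\qquad \tau=1-(\mathbb E\xi)^2d/N .$$
Throughout, $\kappa>0$ is fixed and
$$\mathbb E\xi^2=1,\quad \mathbb Ee^{\kappa\xi^2}\le2,\quad \kappa\le\alpha\le\kappa^{-1},\quad \lambda_-+\kappa\le x\le\lambda_+-\kappa,\quad 1\le d\le N,\quad \tau\ge\tfrac12. \tag{1}$$
This covers Gaussian weights, and the choice $P_\xi=\delta_1$ of [3] for $d\le N/2$. The entries have variance $\tau d/N$, so we study
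$$\mathcal I=\mathcal I_N(\tau x).$$
For centred weights $\tau=1$.

Rows form side $s=1$ of a bipartite graph and columns form side $s=2$. Put $\alpha_1=1$ and $\alpha_2=\alpha$, and let $\bar s$ be the side opposite to $s$. For $z$ in the upper half-plane $\mathbb H$, define
$$g(q)=-\frac1{z+q},\qquad \psi(q)=\frac1\pi\operatorname{Arg}g(q)\in(0,1)\qquad(\operatorname{Im}(z+q)>0).$$
Given a pair $w=(w_1,w_2)$ of probability measures on $\mathbb H$, let $q_s[w]=d^{-1}\sum_{j\le \ell}\xi_j^2b_j$. Here $\ell$ is Poisson with mean $\alpha_{\bar s}d$, $\xi_j\sim P_\xi$ and $b_j\sim w_{\bar s}$, all independent. Define a new pair $\mathcal T(w)$ by
$$\mathcal T_s(w)f=Z_s^{-1}\,\mathbb E\big[f(g(q_s[w]))\,e^{-y\psi(q_s[w])}\big],\qquad Z_s=\mathbb Ee^{-y\psi(q_s[w])}. \tag{2}$$
A *solution at $z$* is a fixed point of $\mathcal T$. Solutions exist by Schauder's theorem, since $|g|\le1/\operatorname{Im}z$. The replica functional is
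$$\mathcal F(z,w)=\alpha d\Big(\iint \mathsf K\,dw_1dw_2-1\Big)-\ln Z_1-\alpha\ln Z_2-\alpha y, \tag{3}$$
where
$$\mathsf K(b,b')=\mathbb E\exp\Big[\frac y\pi\operatorname{Arg}\big(1-\xi^2bb'/d\big)\Big].$$

Equations (2) and (3) are those of [3] in symmetric variables. The variables of that paper are $x_\epsilon=z^2$, $\Delta=g(q_1)/z$, $\sigma=q_2/z$ and $\Gamma=-z\xi^2g(q_2)/d$. We take $x_\epsilon$ in the upper half-plane and read $\operatorname{Log}(u/\bar u)$ as $2i\operatorname{Arg}u$. This convention gives the correct value $y$ for the empty matrix. We have dropped a term $y(\alpha-1)\operatorname{Arg}z/\pi$, which vanishes on the real axis.

From now on, $\mathcal F_x(y)$ denotes $\mathcal F(z,w)$ for **any** solution $w$ at $z=\sqrt x+i\eta$, with **any** $0<\eta\le1/N$. The results therefore also apply to every limit point as $\eta\to0^+$.

## III. Results

**Theorem 1.** *Assume (1) and fix $Y>0$. There are $c,C>0$, depending only on $\kappa$ and $Y$, such that for $|y|\le Y$,*
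$$\Big|\ln\mathbb Ee^{-y\mathcal I}+N\mathcal F_x(y)-\frac{y^2}{2\pi^2}\ln N\Big|\le C|y|\Big(1+\frac{\ln N}{\sqrt d}\Big)+CNe^{-cd}. \tag{4}$$

In particular, for $d\ge\ln^2N$,
$$C^{-1}\le\frac{\mathbb Ee^{-y\mathcal I}}{N^{y^2/2\pi^2}\,e^{-N\mathcal F_x(y)}}\le C .$$
The exponent $y^2/2\pi^2$ is that of a Gaussian variable with the Majumdar–Vivo variance. At $d=\ln^2N$, this contribution lies beneath every term $N/d^k$ of the large-degree expansion. It can be isolated only because (3) accounts for all those terms at once.

**Corollary.** *Assume (1), and let $N\to\infty$ with $d\ge C_*\ln N$, where $C_*=C_*(\kappa,Y)$ is large. Put*
$$V=\frac{\mathbb E\xi^4\,(\lambda_+-x)(x-\lambda_-)}{4\pi^2\alpha}\,\frac Nd+\frac{\ln N}{\pi^2}. \tag{5}$$
*Then $(\mathcal I-\mathbb E\mathcal I)/\sqrt V$ converges to a standard Gaussian, together with all its moments. Moreover, for $\sqrt V\ll t\le YV/2$,*
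$$\ln\mathbb P\big(\pm(\mathcal I-\mathbb E\mathcal I)\ge t\big)\sim-\frac{t^2}{2V}.$$

The crossover from diluted to classical fluctuations thus occurs at $d\asymp N/\ln N$.

When $d$ is large, a deviation of order $N$ requires $y$ of order $d$. The next theorem treats that regime. Let $\Phi$ be the distribution function of the limiting Marchenko–Pastur law, and put
$$h(r)=\sup_{t\in\mathbb R}\big(tr+1-\mathbb Ee^{t\xi^2}\big).$$

**Theorem 2.** *Assume (1), with $x$ and $P_\xi$ fixed and $\xi$ bounded. Let $d\to\infty$, $d/N\to0$ and $P/N\to\alpha$. There is $c>0$ such that, for $\Phi(x)<k<\Phi(x)+c$,*
$$\lim\frac1{Nd}\ln\mathbb P(\mathcal I\ge kN)=-\alpha\,h\Big(\frac{x}{\Phi^{-1}(k)}\Big). \tag{6}$$
*The same formula holds for $\mathbb P(\mathcal I\le kN)$ when $\Phi(x)-c<k<\Phi(x)$.*

For $P_\xi=\delta_1$ one has $h(r)=r\ln r-r+1$. The rate is then the cost of multiplying the mean degree by $r=x/\Phi^{-1}(k)$.

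In general $h''(1)=1/\mathbb E\xi^4$ and $h'''(1)=-\mathbb E\xi^6/(\mathbb E\xi^4)^3$. By the chain rule, the third derivative of the rate function at its minimum is a nonzero multiple of
$$3+\frac{3x}2\Big(\frac1{x-\lambda_-}-\frac1{\lambda_+-x}\Big)-\frac{\mathbb E\xi^6}{(\mathbb E\xi^4)^2}.$$
This expression is strictly decreasing in $x$, so the rate function is asymmetric at every bulk threshold but at most one. The limiting spectrum has no atoms on $(0,\infty)$. Delta peaks are therefore not needed to produce the asymmetry.

The proof of Theorem 1 makes the unfolding described in [3] exact. We tilt the ensemble by the eigenvalue count smoothed on scale $\eta$. Given all other nodes, the tilt on one node is precisely the weight $e^{-y\psi}$ in (2). The diagonal resolvent entries then satisfy (2) up to a source of order $1/(N\eta)$, generated by the off-diagonal entries. This source adds $y/(2\pi\eta)$ to the mean trace of the resolvent, and its integral over $\eta$ is the logarithm in (4).

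Several ingredients are adapted from earlier work. Integrating the mean resolvent of a tilted ensemble is Johansson's method, applied to the characteristic polynomial by Bourgade, Mody and Pain [12]. The descent through scales follows [13], and the concentration argument is in the spirit of [14]. Gaussian linearization of positive quadratic forms was used for heavy-tailed matrices in [15].

## IV. Conclusion

For bulk thresholds, subgaussian weights, bounded $y$ and $d\ge C\ln N$, the replica free energy and the Coulomb logarithm are two terms of a single expansion. For bounded weights and $1\ll d\ll N$, the rate function near its minimum is elementary.

Two limitations remain. First, at fixed $d$ the error $Ne^{-cd}$ is extensive. In that case Theorem 1 confirms the replica formula only up to an error per variable that is exponentially small in $d$, and it does not detect the logarithm. Removing this error would require an analysis of the rare resonant nodes, which include those responsible for the delta peaks. Second, we have not identified the constant term in (4).

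## Appendix A: Proof of the formula for the generating function

Constants $c,C$ depend only on $\kappa$ and $Y$, and may change from line to line. For bounded $d$ the left side of (4) is $O(N)$. We may therefore assume $N\ge d\ge d_0$, with $d_0$ large. We write
$$E=\sqrt x,\qquad \eta=\operatorname{Im}z,\qquad \varepsilon=\frac1{N\eta},\qquad \beta=d^{-1/2}+\varepsilon^{1/2}.$$

### 1. Unfolding one node at a time

Let $X=(\boldsymbol\xi-\mathbb E\boldsymbol\xi)/\sqrt{\tau d}$. Since $\mathbb E\boldsymbol\xi$ has rank at most one, $\mathcal I$ differs by at most $1$ from the number of eigenvalues of $XX^T$ below $x$. We redefine $\mathcal I$ as this number. The entries of $X$ satisfy
$$\mathbb EX_{i\mu}=0,\qquad\mathbb EX_{i\mu}^2=N^{-1},\qquad\mathbb E|X_{i\mu}|^k\le C_kN^{-1}d^{1-k/2}\quad(k\ge2). \tag{A1}$$

Let $H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ and $G=(H-z)^{-1}$. The indices of $H$ are called nodes. A superscript $(a)$ means that node $a$ has been deleted, with the convention $G^{(a)}_{aa}=0$.

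For a node $a$ on side $s$, let $v$ be its row or column of $X$, and let $B$ be the block of $G^{(a)}$ on side $\bar s$. We write $\mathbb E_v$ for the untilted average over $v$. The Schur and Ward identities read
$$G_{aa}=g(q_a),\quad q_a=v^TBv,\quad G_{bb}-G^{(a)}_{bb}=\frac{G_{ab}^2}{G_{aa}},\quad\sum_b|G_{ab}|^2=\frac{\operatorname{Im}G_{aa}}\eta. \tag{A2}$$
They imply
$$\frac1N\sum_b|G_{bb}-G_{bb}^{(a)}|\le\varepsilon. \tag{A3}$$

Let $\l_j$ be the eigenvalues of $H$, and define the smoothed count
$$\mathcal J(z)=-\frac1\pi\sum_j\operatorname{Arg}(\l_j-z)-P .$$
It satisfies
$$d\mathcal J=\tfrac1\pi\operatorname{Im}(\operatorname{Tr}G\,dz),\qquad\mathcal J(i)=\tfrac12(N-P),\qquad|\mathcal I-\mathcal J(E+i\eta)|\le C\eta|\operatorname{Tr}G|. \tag{A4}$$
The second relation holds because the spectrum is symmetric. For the third, note that $H$ has $P+\mathcal I$ eigenvalues below $E$, and apply
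$$\Big|1_{t<0}-\frac12+\frac{\arctan t}\pi+\frac{t}{\pi(1+t^2)}\Big|\le\frac C{1+t^2}$$
to $t=(\l_j-E)/\eta$.

We have $G_{aa}=\det(H^{(a)}-z)/\det(H-z)\in\mathbb H$. Following the argument continuously from $z=i\infty$ gives the exact identity
$$\mathcal J(z)=\psi(q_a)+\text{a function of }H^{(a)}. \tag{A5}$$

Call a law $\mathbb Q$ *mild* if $\ln(d\mathbb Q/d\mathbb P)$ changes by at most $Y$ when one row or column of $X$ is changed. Under a mild law, the conditional density of one or two rows or columns, given the rest, lies in $[e^{-2Y},e^{2Y}]$. The marginal law of a minor is again mild. The laws $\mathbb Q_z\propto e^{-y\mathcal J(z)}\mathbb P$ and $\mathbb Q_*\propto e^{-y\mathcal I}\mathbb P$ are mild, by (A5) and by interlacing respectively.

### 2. The Marchenko–Pastur point

Let $(m_1,m_2)$ be the unique solution in $\mathbb H^2$ of $m_s=g(\mathfrak q_s)$, where $\mathfrak q_s=\alpha_{\bar s}m_{\bar s}$. With $u=m_1m_2$,
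$$-zm_s=1+\alpha_{\bar s}u,\qquad z^2=1+\alpha+\alpha u+1/u. \tag{A6}$$
Hence $\alpha u^2=1$ only when $z^2=\lambda_\pm$. The functions $m_s$ continue analytically across the bulk, where $\alpha|u|^2=1$ and $\operatorname{Im}m_s>0$.

Fix a small $\kappa'>0$ and put
$$\mathcal D=\{z\in\mathbb H:\ |\operatorname{Re}z-E|\le\kappa'\ \text{ or }\ \eta\ge\kappa'\}.$$
On $\mathcal D$, the quantities $|m_s|$ and $|m_s'|$ are bounded, while $\operatorname{Im}(z+\mathfrak q_s)$ and $|1-\alpha u^2|$ are bounded below. Also $\operatorname{Im}m_s\ge c$ when $\eta\le\kappa'$.

If $\delta_s-\alpha_{\bar s}m_s^2\delta_{\bar s}=\rho_s$ for $s=1,2$, then
$$|\delta|\le C|\rho|,\qquad\sum_s\alpha_s\delta_s=\sum_s\alpha_s\rho_s\,\frac{m_s'}{m_s^2}. \tag{A7}$$
The bound holds because the determinant of the system is $1-\alpha u^2$. The identity follows from $m_s'=m_s^2(1+\alpha_{\bar s}m'_{\bar s})$. By Taylor's formula, every $\hat m$ within a small constant distance of $m$ satisfies
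$$|\hat m-m|\le C\max_s|\hat m_s-g(\alpha_{\bar s}\hat m_{\bar s})|. \tag{A8}$$

We will integrate along the contour $\mathcal C\subset\mathcal D$ that runs from $i$ to $E+i$ and then down towards $E$.

### 3. A local law for mild ensembles

Let $s(a)$ be the side of node $a$, and define
$$\Theta=\frac1N\sum_a|G_{aa}-m_{s(a)}|,\qquad\vartheta(w)=\sum_s\int\min(1,|b-m_s|)\,w_s(db).$$
Let $S$ consist of one or two nodes on the same side. Then $G_{SS}=-(z+q_S)^{-1}$, where $q_S=(v_a^TBv_b)_{a,b\in S}$ and $B$ is now the opposite block of $G^{(S)}$.

**Lemma 1.** *There are $c_*,c_0>0$ such that, for $z\in\mathcal D$:*

*(a) If $\Theta^{(S)}\le c_*$, then, conditionally on $H^{(S)}$, we have $\operatorname{Im}(z+q_S)\succeq c_0$ except with probability $Ce^{-c\min(d,N\eta)}$.*

*(b) If $\vartheta(w)\le c_*$, then $\operatorname{Im}(z+q_s[w])\ge c_0$ except with probability $Ce^{-cd}$.*

*Proof.* Taking $c_0\le\kappa'$, we may assume $\eta\le\kappa'$. For (b), the number of terms with $\xi_j^2\ge1/2$ and $\operatorname{Im}b_j\ge c$ is Poisson with mean at least $cd$. All other terms have nonnegative imaginary part.

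For (a), let $A=\operatorname{Im}B\succeq0$. Then $\|A\|\le1/\eta$ and $\operatorname{Tr}A\le CN$, and at least $cN$ diagonal entries of $A$ lie in $[c,C]$.

Let $v$ be a linear combination of the $v_a$ whose coefficient vector has unit length. By (A1), the characteristic function of each entry of $v$ obeys $|\varphi(t)|\le e^{-t^2/4N}$ for $|t|\le c\sqrt d$. Let $\phi$ be a centred Gaussian vector with covariance $A$, and let $f(t)=(1-||t|-2|)_+$. For $0<r\le cd$,
$$\mathbb Ee^{-rv^TAv/2}=\mathbb E\prod_i\varphi(\sqrt r\phi_i)\le\mathbb E\exp\Big(-\frac r{4N}\sum_if(\phi_i)\Big)\le e^{-cr+Cr^2\varepsilon}.$$
The last step is Gaussian concentration. Indeed, $N^{-1}\sum_if(\phi_i)$ has mean at least $c$, and it is a $C\sqrt\varepsilon$-Lipschitz function of a standard Gaussian vector.

Put $D=\min(d,N\eta)$ and take $r=cD$. This gives $\mathbb P(v^TAv\le2c_0)\le e^{-c'D}$. By Markov's inequality, $\operatorname{Tr}\operatorname{Im}q_S\le e^{c'D/2}$ except with probability $Ce^{-c'D/2}$. A union bound over a net of $Ce^{c'D/2}$ unit vectors completes the proof. ∎

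We decrease $c_0$ so that $\operatorname{Im}(z+\mathfrak q_s)\ge2c_0$ on $\mathcal D$. Call $S$ *resonant* if $\operatorname{Im}(z+q_S)\not\succeq c_0$. If $S$ is not resonant, then $\|G_{SS}\|\le1/c_0$.

**Lemma 2.** *Fix a sufficiently small $\gamma>0$, and take $d_0$ large. There are $C_1,c_1>0$ such that, with $\eta_0=\max(C_1/N,e^{-c_1d})$, the following holds for every mild $\mathbb Q$ and every $z\in\mathcal D$ with $\eta_0/2\le\eta\le2$:*
$$\mathbb Q(\Theta>\gamma)+\mathbb E_{\mathbb Q}\big[(1+\|G_{SS}\|)^4;\,S\text{ resonant}\big]\le C(\varepsilon^5+e^{-cd}), \tag{A9}$$
$$\mathbb E_{\mathbb Q}|G_{aa}-m_s|+\mathbb E_{\mathbb Q}|q_a-\mathfrak q_s|\le C\beta. \tag{A10}$$
*The same bounds hold for a minor with one node deleted.*

*Proof.* In this proof, $K$ and $K'$ denote constants independent of $\gamma$. We choose $C_1$ and $d_0$ so that $\beta\le\gamma^2$.

*The ladder.* Let $z_j=\operatorname{Re}z+i\eta_j$ with $\eta_j=(1+\gamma)^j\eta$. Stop at the first $J$ for which $\eta_J\ge K'/\gamma$, so that $\Theta(z_J)\le\gamma$ surely. Since $\eta\ge e^{-c_1d}/2$, factors $J$ and $(\eta_J/\eta)^4$ can be absorbed into $e^{-cd}$ if $c_1$ is small. Let $\Omega_j$ be the event that $\Theta(z_i)\le\gamma$ for all $i\ge j$.

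The Ward identity gives $\|G_{SS}'\|\le\|G_{SS}\|/\eta$. Hence $\eta\|G_{SS}\|$ increases with $\eta$, and
$$|G_{aa}(z_j)-G_{aa}(z_{j+1})|\le\gamma|G_{aa}(z_{j+1})|. \tag{A11}$$
By the Schwarz–Pick lemma, (A11) holds for every holomorphic self-map of $\mathbb H$, including $m_s$. Thus $\Theta(z_j)\le K\gamma$ on $\Omega_{j+1}$.

By (A3), Lemma 1 and mildness, for $i\ge j$,
$$\mathbb Q(\Omega_{j+1},\ S\text{ resonant at }z_i)\le Ce^{-c\min(d,N\eta_i)}. \tag{A12}$$
Considering the highest point of the ladder at which $S$ is resonant gives
$$(1+\|G_{SS}(z_j)\|)^4\,1_{S\text{ res. at }z_j}\le C\sum_{i\ge j}(\eta_i/\eta_j)^4\,1_{S\text{ res. at }z_i}. \tag{A13}$$

*One step down.* Work at $z_j$, and put
$$\Xi=\frac1N\sum_a(|G_{aa}|-c_0^{-1})_+,\qquad\hat q_s=\frac1N\sum_{b\in\bar s}G_{bb}.$$
By (A12) and (A13), $\mathbb Q(\Omega_{j+1},\Xi>\gamma^2)\le C(\varepsilon_j^5+e^{-cd})$.

Split each $B_{ii}$ into a part of modulus at most $1/c_0$ and a remainder. Use variances for the bounded part and for the off-diagonal part of $q_a$, and a first moment for the remainder. With (A1)–(A3), this gives
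$$\mathbb E_v|q_a-\hat q_s|\le K'\beta(1+\Theta^{(a)})+2\Xi^{(a)}. \tag{A14}$$

Choose a Lipschitz function $\Upsilon(\Theta,\Xi)\in[0,1]$ that equals $1$ when $\Theta\le K\gamma$ and $\Xi\le\gamma^2$, and vanishes when $\Theta\ge2K\gamma$ or $\Xi\ge2\gamma^2$. Set
$$U_a=\Upsilon\min\big(1,|G_{aa}-g(\hat q_{s(a)})|\big),\qquad U=\frac1N\sum_aU_a.$$
Since $g$ is Lipschitz near $\mathfrak q_s$, (A3) and (A14) give $\mathbb E_{\mathbb Q}[U_a|H^{(a)}]\le K'\gamma^2$.

Let $U^{(a)}$ be the same function evaluated on the diagonal of $G^{(a)}$. By (A3), $|U-U^{(a)}|\le C_\gamma\varepsilon_j$. For $0\le t\le1/(C_\gamma\varepsilon_j)$, it follows that
$$\mathbb E_{\mathbb Q}[Ue^{tU}]\le\frac eN\sum_a\mathbb E_{\mathbb Q}\big[U_ae^{tU^{(a)}}\big]\le K'\gamma^2\,\mathbb E_{\mathbb Q}e^{tU}.$$
Integrating in $t$ gives $\mathbb Q(U>2K'\gamma^2)\le e^{-c/\varepsilon_j}$.

When $\Theta\le K\gamma$, (A8) yields
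$$\Theta\le\frac{K'}N\sum_a|G_{aa}-g(\hat q_{s(a)})|. \tag{A15}$$
If in addition $\Xi\le\gamma^2$ and $U\le2K'\gamma^2$, the right side is $O(\gamma^2)$ with a constant independent of $\gamma$. It is then at most $\gamma$. Therefore
$$\mathbb Q(\Omega_{j+1}\setminus\Omega_j)\le C(\varepsilon_j^5+e^{-cd}).$$

*Conclusion.* Summing over the ladder gives the same bound for $\mathbb Q(\Omega_j^c)$. By (A12), it also holds for the probability of resonance at $z_j$. Now (A13) proves (A9).

By (A14) and (A9), $\mathbb E_{\mathbb Q}|q_a-\hat q_s|\le C\beta$. If $\Theta\le\gamma$ and $a$ is not resonant, then $|G_{aa}-g(\hat q_s)|\le C|q_a-\hat q_s|$. Together with (A15) and (A9), this gives $\mathbb E_{\mathbb Q}\Theta\le C\beta$, and then (A10).

For a minor the proof is the same, with an additional $O(1/N)$ in (A15). ∎

### 4. Stability of the replica equations

Let $\mathbb U$ be the closed disc of radius $2/c_0$ about the origin, and let $\Pi$ be the nearest-point projection onto it. For a measure $\mu$ on $\mathbb U$, write $\langle\mu\rangle=\int b\,\mu(db)$.

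**Lemma 3.** *Every solution $w$ at any $z\in\mathcal C$ satisfies $\vartheta(w)\le Cd^{-1/2}$ and $w_s(|b|>1/c_0)\le Ce^{-cd}$.*

*Proof.* We first extend $w$ to all spectral parameters. Let $\mathcal H$ be the compact space of holomorphic maps $b:\mathbb H\to\overline{\mathbb H}$ with $|b(\zeta)|\le1/\operatorname{Im}\zeta$. Formula (2) defines a continuous map on pairs of laws on $\mathcal H$. Its output is the function $\zeta\mapsto-1/(\zeta+q(\zeta))$, weighted by $e^{-y\psi(q(z))}$.

The pairs whose marginals at $z$ equal $w$ form a compact, convex and invariant set. This set is nonempty: use the functions $-1/(\zeta+q)$ with constant $q$. By the Schauder–Tychonoff theorem it contains a fixed point. Let $w^j$ be the marginal of this fixed point at the point $z_j$ of the ladder.

At the top of the ladder, $\vartheta(w^J)\le\gamma$. Suppose $\vartheta(w^{j+1})\le\gamma$. Then $\vartheta(w^j)\le K\gamma$ by (A11). By Lemma 1(b) and the boundedness of the weight, $w^j_s(|b|>1/c_0)\le Ce^{-cd}$.

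Thus $q_s[w^j]$ agrees with $q_s[\Pi w^j]$ except with probability $Ce^{-cd}$, and the latter has variance $O(1/d)$. The fixed point equation then gives
$$\int\min\big(1,|b-g(\alpha_{\bar s}\langle\Pi w^j_{\bar s}\rangle)|\big)\,w^j_s(db)\le Cd^{-1/2}.$$
By (A8), $\vartheta(w^j)\le Cd^{-1/2}\le\gamma$. The constants do not depend on $j$, so the induction reaches $j=0$. ∎

Let $\mathcal K=\{\zeta:\operatorname{Im}\zeta\ge c_0,\ |\zeta|\le C_0\}$, where $C_0$ is a large constant. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $\mathcal K$ and has compact support in $\{\operatorname{Im}\zeta>c_0/2\}$. Define $T$ by (2), with $g$ and $\psi$ replaced by
$$\tilde g=\chi(z+q)\,g,\qquad \tilde\psi=\chi(z+q)\,\psi .$$
The map $T$ acts on pairs of probability measures on $\mathbb U$.

Suppose $\vartheta(w)\le c_*$ and $w_s(|b|>1/c_0)\le Ce^{-cd}$. Then $z+q_s[w]\in\mathcal K$ except with probability $Ce^{-cd}$, by Lemma 1(b) and Chernoff's bound for $d^{-1}\sum\xi_j^2$. In total variation, therefore,
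$$\Pi\mathcal T(w)=T(\Pi w)+O(e^{-cd}). \tag{A16}$$

For a pair $\mu$ of signed measures of zero mass on $\mathbb U$, define
$$\|\mu\|_k=\max_s\sup_{\|f\|_{C^k(\mathbb U)}\le1}|\mu_s(f)|,\qquad(L\mu)_sf=Df(m_s)\big[\alpha_{\bar s}m_s^2\langle\mu_{\bar s}\rangle\big].$$
Here $Df$ is the real differential. Also put $\Lambda(w)=\max_s|\langle w_s\rangle-m_s|$. Testing with $f(b)=b$ and using (A7) bounds $\langle\mu_s\rangle$, and hence $L\mu$, in terms of $\mu-L\mu$. This gives
$$\|\mu\|_k\le C\|\mu-L\mu\|_k. \tag{A17}$$

**Lemma 4.** *Let $z\in\mathcal C$ and $2\le k\le18$. Let $w$ and $w'=w+\mu$ be pairs of probability measures on $\mathbb U$. Then*
$$\|T'(w)\mu-L\mu\|_k\le C\big(\Lambda(w)+d^{-1/2}\big)\|\mu\|_k, \tag{A18}$$
$$\|T(w')-T(w)-T'(w)\mu\|_{18}\le C\|\mu\|_9^2. \tag{A19}$$
*If $\Lambda(w),\Lambda(w')\le c$, then*
$$\|\mu\|_k\le C\|(w'-T(w'))-(w-T(w))\|_k. \tag{A20}$$

*Proof.* For smooth $F$, the derivative of $\mathbb EF(q_s[w])$ in the direction $\mu$ is $\mu_{\bar s}(F^\sharp)$, where
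$$F^\sharp(b)=\alpha_{\bar s}d\;\mathbb E\big[F(q_s[w]+\xi^2b/d)-F(q_s[w])\big].$$
We have $\mathbb E|q_s[w]-\mathfrak q_s|\le C(\Lambda+d^{-1/2})$, and a derivative of $F^\sharp$ of order $j$ carries a factor $d^{1-j}$. Hence $F^\sharp(b)-\alpha_{\bar s}DF(\mathfrak q_s)b$ has $C^k(\mathbb U)$ norm at most $C(\Lambda+d^{-1/2})\|F\|_{C^k}$.

By the quotient rule, $T_s'(w)\mu$ applied to $f$ equals $\mu_{\bar s}(F^\sharp)$ for
$$F=\big(f\circ\tilde g-T_s(w)f\big)\,e^{-y\tilde\psi}\big/\mathbb Ee^{-y\tilde\psi}.$$
For this $F$ we have $DF(\mathfrak q_s)=D(f\circ g)(\mathfrak q_s)+O(\Lambda+d^{-1/2})$. Since $g'=g^2$, (A18) follows.

The second derivative of $\mathbb EF(q_s[w])$ is the integral against $\mu_{\bar s}\otimes\mu_{\bar s}$ of $(\alpha_{\bar s}d)^2$ times a mean second difference of $F$. The derivatives of this kernel, up to order $9$ in each variable, are $O(\|F\|_{C^{18}})$. Since $T_s(w)f$ is a ratio of two such averages with denominator at least $e^{-Y}$, this proves (A19).

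Finally, (A20) follows by integrating (A18) along the segment from $w$ to $w'$ and using (A17). ∎

We now fix $\gamma$ so small that (A20) applies to the empirical measures considered below whenever $\Theta\le\gamma$. For a solution $w$, put $\mathsf m(w)=\sum_s\alpha_s\langle\Pi w_s\rangle$.

**Lemma 5.** *Let $w,w'$ be solutions at $z,z'\in\mathcal C$, with $|z-z'|\le\delta\le c$. Then $|\mathsf m(w)-\mathsf m(w')|\le C(\delta+e^{-cd})$, and*
$$\mathcal F(z',w')-\mathcal F(z,w)=\frac y\pi\operatorname{Im}\big[\mathsf m(w)(z'-z)\big]+O(d\,\delta^2+e^{-cd}). \tag{A21}$$

*Proof.* The map $T$ is Lipschitz in $z$. So Lemma 3, (A16) and (A20) give $\|\Pi w-\Pi w'\|_2\le C(\delta+e^{-cd})$, which proves the first claim.

Put $w^r=w+r(w'-w)$. The identity $\pi\psi(q+b)-\pi\psi(q)=-\operatorname{Arg}(1-bg(q))$ gives
$$\partial_r\mathcal F(z,w^r)=\alpha d\sum_s\iint\mathsf K\;d\big(w^r-\mathcal T(w^r)\big)_s\;d(w'-w)_{\bar s}.$$
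The kernel $\mathsf K$ is bounded. At a cost $O(e^{-cd})$, we may project all measures onto $\mathbb U$, apply (A16), and discard the values $\xi^2>c_0^2d/8$ from $\mathsf K$. The kernel is then smooth with bounded derivatives, and both signed measures have norm $O(\delta+e^{-cd})$. Thus
$$\mathcal F(z,w')-\mathcal F(z,w)=O(d\,\delta^2+e^{-cd}).$$

It remains to change $z$ to $z'$ at fixed $w'$. When $z+q\in\mathcal K$, the phase $\psi(q)$ changes by $\pi^{-1}\operatorname{Im}[g(q)(z'-z)]+O(\delta^2)$. The complementary event has probability $O(e^{-cd})$. Inserting this into $Z_1$ and $Z_2$ gives (A21). ∎

### 5. The correction generated by one node

From now on $z\in\mathcal C$, $\eta\ge\eta_0$ and $\mathbb Q=\mathbb Q_z$. Put
$$\mathcal E=\varepsilon\beta+N^{-1}+e^{-cd}.$$
Call a random variable *negligible* if its mean absolute value under $\mathbb Q$ is $O(\mathcal E)$.

Let $\hat w_s$ be the empirical measure of the values $\Pi G_{bb}$ on side $s$. Define $\hat w^{(a)}$ in the same way from $G^{(a)}$. By (A3), $\|\hat w-\hat w^{(a)}\|_k\le C\varepsilon$.

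Cauchy's formula on a circle of radius $\eta/2$, together with (A10), gives
$$\mathbb E_{\mathbb Q}|G_{aa}'|+\mathbb E_{\mathbb Q}|B_{ii}'|\le C+C\beta/\eta\le CN\mathcal E. \tag{A22}$$

**Lemma 6.** *Uniformly over $\|f\|_{C^6}\le1$, and up to a negligible error,*
$$\mathbb E_{\mathbb Q}\big[f(\Pi G_{aa})\,\big|\,H^{(a)}\big]=T_s(\hat w^{(a)})f+\varepsilon\,\mathcal S_sf, \tag{A23}$$
*where*
$$\mathcal S_sf=\operatorname{Im}\mathfrak q_s\;\partial\bar\partial\Big[(f\circ g-f(m_s))\,e^{-y(\psi-\psi(\mathfrak q_s))}\Big](\mathfrak q_s).$$

*Proof.* Write $q_a=q_D+q_O$, where
$$q_D=\sum_iB_{ii}v_i^2,\qquad q_O=\sum_{i\ne j}B_{ij}v_iv_j .$$
Put $q_B=\operatorname{Tr}B/N$ and $b_3=1+N^{-1}\sum_i|B_{ii}|^3$. By Lemma 2, $b_3$ has bounded mean.

Let $\zeta\cdot q=\operatorname{Re}(\bar\zeta q)$. We claim that
$$\mathbb E_ve^{i\zeta\cdot q_a}=\mathbb Ee^{i\zeta\cdot q_s[\hat w^{(a)}]}-\tfrac14|\zeta|^2\,\varepsilon\operatorname{Im}\mathfrak q_s\;e^{i\zeta\cdot\mathfrak q_s}, \tag{A24}$$
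with an error at most $(1+|\zeta|)^3$ times a negligible variable independent of $\zeta$. To prove this, expand $e^{i\zeta\cdot q_O}$ to second order and treat each term.

*Order zero.* Let $p=d/N$ and $\varrho(t)=e^{it}-1-it$. Then $|\varrho(t)-\varrho(t')|\le|t-t'|\max(|t|,|t'|)$. With probability $1-p$ we have $v_i^2\le C/N$. Otherwise $dv_i^2=\xi^2+O(p(1+\xi^2))$. Hence
$$\mathbb E\varrho(tv_i^2)=p\,\mathbb E\varrho(t\xi^2/d)+O(t^2/N^2).$$
Since $\mathbb Ev_i^2=1/N$ exactly, it follows that
$$\mathbb Ee^{itv_i^2}=\exp\big[p\,\mathbb E(e^{it\xi^2/d}-1)\big]+O(t^2/N^2).$$
Both the left side and the main term have modulus at most one. Multiplying over $i$, with $t=\zeta\cdot B_{ii}$, gives the compound Poisson characteristic function up to $C|\zeta|^2b_3/N$. Replacing $B_{ii}$ by $\Pi B_{ii}$ costs at most $|\zeta|\,\Xi^{(a)}$, and $\Xi^{(a)}$ is negligible by (A9).

*Order one.* The form $q_O$ is four times the average of $\sum_{i\in I,\,j\notin I}B_{ij}v_iv_j$ over all subsets $I$. For fixed $I$, $i\in I$ and $j\notin I$, independence gives a factorization $\mathbb E_v[v_iv_je^{i\zeta\cdot q_D}]=t_it_j$. Here
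$$|t_i|\le\big|\mathbb Ev_i(e^{i(\zeta\cdot B_{ii})v_i^2}-1)\big|\le\frac{C|\zeta||B_{ii}|}{N\sqrt d}.$$
Since $\|B\|\le1/\eta$, the first-order term is at most $C|\zeta|^3b_3\,\varepsilon/d$.

*Order two.* We first show that
$$\mathbb E_v|q_O|^2\le Cb_3\varepsilon,\qquad\mathbb E_v|q_O(q_D-q_B)|^2\le Cb_3\varepsilon/d. \tag{A25}$$
The first bound follows from the Ward identity. For the second, expand the product. Separate the terms with three distinct indices, and split $v_i(v_i^2-1/N)$ into its mean and its centred part. This gives three sums of products of independent centred variables, of orders three, two and one. By (A1) and Cauchy–Schwarz, their second moments add up to at most
$$\frac C{N^3d}\sum_{i,j}|B_{ij}|^2\sum_k|B_{kk}|^2+\frac C{N^2d^2}\sum_{i,j}|B_{ij}|^2|B_{ii}|^2 .$$
The Ward identity now gives (A25).

By (A25) and Cauchy–Schwarz, we may replace $e^{i\zeta\cdot q_D}$ by $e^{i\zeta\cdot q_B}$ in the second-order term. The cost is $C|\zeta|^3b_3\varepsilon d^{-1/2}$, and the term becomes
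$$-\tfrac14e^{i\zeta\cdot q_B}\big[|\zeta|^2\,\mathbb E_v|q_O|^2+\operatorname{Re}(\bar\zeta^2\,\mathbb E_vq_O^2)\big].$$

The block $B$ has the form $z(A-z^2)^{-1}$ with $A$ real symmetric. On the vertical part of $\mathcal C$, therefore,
$$2B\bar B=\frac{\operatorname{Im}B}\eta-\frac{\operatorname{Re}B}E,\qquad2B^2=B'-\frac Bz. \tag{A26}$$
It follows that
$$\mathbb E_v|q_O|^2=\frac2{N^2}\sum_{i\ne j}|B_{ij}|^2=\varepsilon\operatorname{Im}q_B+O(b_3/N).$$
By (A26) and (A22), $\mathbb E_vq_O^2=2N^{-2}\sum_{i\ne j}B_{ij}^2$ is negligible. By (A10), $\varepsilon|q_B-\mathfrak q_s|$ is negligible too. This produces the last term of (A24). On the horizontal part of $\mathcal C$, that term and the second-order term are both $O(|\zeta|^2/N)$.

*The remainder.* The decoupling inequality [16] states that, for a zero-diagonal matrix $A$, a convex function $F$ and an independent copy $v'$ of $v$,
$$\mathbb EF(v^TAv)\le\mathbb EF(4v^TAv').$$
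Apply it with $F=|\cdot|^4$, and then use twice the bound
$$\mathbb E\Big|\sum_it_iv_i\Big|^4\le C\Big(\frac1N\sum_i|t_i|^2\Big)^2+\frac C{Nd}\sum_i|t_i|^4 .$$
We obtain
$$\mathbb E_v|q_O|^4\le Cb_3\varepsilon^2+\frac C{N^2d}\sum_{i\ne j}|B_{ij}|^4.$$
Unless $\{i,j\}$ is resonant in the minor, $|B_{ij}|^4\le c_0^{-2}|B_{ij}|^2$. By (A9) and the Ward identity, the right side therefore has mean $O(\varepsilon\beta^2+e^{-cd})$. Cauchy–Schwarz and (A25) show that $\mathbb E_v|q_O|^3$ is negligible. This proves (A24).

Let $F\in C^6$ be constant outside a fixed compact set. By Fourier inversion of (A24),
$$\mathbb E_vF(q_a)=\mathbb EF(q_s[\hat w^{(a)}])+\varepsilon\operatorname{Im}\mathfrak q_s\,\partial\bar\partial F(\mathfrak q_s), \tag{A27}$$
up to $\|F\|_{C^6}$ times a negligible variable independent of $F$.

By (A5), the left side of (A23) equals
$$\mathbb E_v\big[f(\Pi g(q_a))\,e^{-y\psi(q_a)}\big]\Big/\mathbb E_ve^{-y\psi(q_a)}.$$
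We may insert the cutoff $\chi$ here, because the conditional probability that $z+q_a\notin\mathcal K$ is negligible. Indeed:

- resonance is controlled by (A9);
- the event $|q_O|>1$ is controlled by the third moment above;
- we have $|q_D|\le c_0^{-1}|v|^2+\sum_i(|B_{ii}|-c_0^{-1})_+v_i^2$, where $|v|^2\le C$ except with probability $e^{-cd}$, and the sum has mean at most $\Xi^{(a)}$.

Now apply (A27) to $F=(f\circ\tilde g-T_s(\hat w^{(a)})f)\,e^{-y\tilde\psi}$. The first term on the right vanishes. In the second, replace $T_s(\hat w^{(a)})f$ by $f(m_s)$, and replace the normalization by $e^{-y\psi(\mathfrak q_s)}$. By (A10), these replacements cost $O(\varepsilon\beta)$ in mean. This gives (A23). ∎

### 6. The mean resolvent of the tilted ensemble

**Proposition 7.** *For every solution $w$ at $z$,*
$$\frac1N\mathbb E_{\mathbb Q_z}\operatorname{Tr}G(z)=\mathsf m(w)+\frac{y}{2\pi N\eta}+O(\mathcal E). \tag{A28}$$

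*Proof.* Let $R=\hat w-T(\hat w)$ and $\|f\|_{C^6}\le1$.

*The mean of $R$.* We check that $T_s(\hat w)f-T_s(\hat w^{(a)})f$ is negligible for $a$ on side $s$. By (A18) and (A10), it suffices to check this for $\langle\hat w_{\bar s}-\hat w^{(a)}_{\bar s}\rangle$. By (A9), we may remove the projections $\Pi$.

The second identity in (A26) holds for every $z$ and for either block of $G$. Together with (A2) and $G^2=G'$, it gives
$$\sum_{b\in\bar s}\big(G_{bb}-G^{(a)}_{bb}\big)=\frac12\Big(\frac{G'_{aa}}{G_{aa}}+\frac1z\Big).$$
We always have $|G'_{aa}/G_{aa}|\le1/\eta$, and $|G_{aa}|\ge|m_s|/2$ except with probability $C\beta$. By (A22), the right side has mean absolute value $O(N\mathcal E)$, as required. Averaging (A23) over $a$ now gives
$$\mathbb E_{\mathbb Q}R_sf=\varepsilon\,\mathcal S_sf+O(\mathcal E). \tag{A29}$$

*The fluctuations of $R$.* Let $R^{(a)}=\hat w^{(a)}-T(\hat w^{(a)})$. Then $|R_sf-R_s^{(a)}f|\le C\varepsilon$. By (A10), the variables $f(\Pi G_{aa})-T_s(\hat w)f$ and $R_s^{(a)}f$ have mean absolute value $O(\beta)$. Hence
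$$\mathbb E_{\mathbb Q}|R_sf|^2=\frac1{\alpha_sN}\sum_{a\in s}\mathbb E_{\mathbb Q}\Big[\big(f(\Pi G_{aa})-T_s(\hat w^{(a)})f\big)\overline{R_s^{(a)}f}\Big]+O(\varepsilon\beta).$$
The variable $R_s^{(a)}f$ is bounded and depends only on $H^{(a)}$. Conditioning on $H^{(a)}$ and applying Lemma 6 shows that the right side is $O(\mathcal E)$.

A function in the unit ball of $C^9(\mathbb U)$ extends to a periodic function with Fourier coefficients $O((1+|n|)^{-9})$, $n\in\mathbb Z^2$. The $n$th mode has $C^6$ norm $O((1+|n|)^6)$. Minkowski's inequality thus gives $\mathbb E_{\mathbb Q}\|R\|_9^2\le C\mathcal E$.

Put $\mu=\hat w-\Pi w$. Use (A16) and (A20) when $\Theta\le\gamma$, and (A9) otherwise. This yields
$$\mathbb E_{\mathbb Q}\|\mu\|_9^2\le C\mathcal E .$$

*Linear response.* By (A19) and (A29), in the norm $\|\cdot\|_{18}$,
$$\big(1-T'(\Pi w)\big)\,\mathbb E_{\mathbb Q}\mu=\varepsilon\mathcal S+O(\mathcal E).$$
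By (A17), (A18) and Lemma 3, $\|\mathbb E_{\mathbb Q}\mu\|_{18}\le C(\varepsilon+\mathcal E)$. Replacing $T'(\Pi w)$ by $L$ therefore costs $O(\mathcal E)$. Test the resulting equation with the identity function, and use (A7) and (A9):
$$\frac1N\mathbb E_{\mathbb Q}\operatorname{Tr}G-\mathsf m(w)=\varepsilon\sum_s\alpha_s\frac{m_s'}{m_s^2}\,\mathcal S_s(\mathrm{id})+O(\mathcal E).$$
On the horizontal part of $\mathcal C$ we have $\varepsilon=1/N$, so (A28) follows.

On the vertical part, use $\partial g=g^2$, $\bar\partial\psi=i\bar g/2\pi$ and $|m_s|^2\operatorname{Im}(z+\mathfrak q_s)=\operatorname{Im}m_s$. These give
$$\mathcal S_s(\mathrm{id})=-\frac{iy}{2\pi}\,m_s\operatorname{Im}m_s+O(\eta).$$
At $z=E+i0$, equations (A6) and $1/u=\alpha\bar u$ give
$$\alpha_s\operatorname{Im}m_s=-\frac{\alpha\operatorname{Im}u}E,\qquad\sum_s\frac{m_s'}{m_s}=\frac{u'}u=\frac{2E}{\alpha u-1/u}=\frac{E}{i\alpha\operatorname{Im}u}.$$
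Hence $\sum_s\alpha_s\operatorname{Im}m_s\;m_s'/m_s=i+O(\eta)$. Since $\varepsilon\eta=1/N$, this proves (A28). ∎

### 7. Proof of Theorem 1

Let $\mathcal Z(z)=\mathbb Ee^{-y\mathcal J(z)}$. At $z=i$, the map $\mathcal T$ preserves pairs supported on the imaginary axis, so it has a fixed point $w$ there. For this solution $\psi=1/2$ and $\mathsf K=1$. Thus
$$N\mathcal F(i,w)=\tfrac12\,y(N-P)=-\ln\mathcal Z(i).$$

By (A4),
$$d\ln\mathcal Z=-\frac y\pi\operatorname{Im}\big(\mathbb E_{\mathbb Q_z}\operatorname{Tr}G\;dz\big).$$
Divide $\mathcal C$ into $O(1/\delta)$ steps of length at most $\delta=e^{-cd/2}$, with $c$ as in Lemma 5, and choose a solution at each division point. Insert (A28) and sum (A21) over the steps. The terms containing $\mathsf m$ cancel. At $z_0=E+i\eta_0$ we obtain
$$\ln\mathcal Z(z_0)+N\mathcal F(z_0,w)=\frac{y^2}{2\pi^2}\ln\frac1{\eta_0}+O\Big(|y|+|y|N\int_{\eta_0}^1\mathcal E\,d\eta+Ne^{-cd}\Big).$$
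The integral satisfies
$$N\int_{\eta_0}^1\mathcal E\,d\eta\le C\big(1+d^{-1/2}\ln N+Ne^{-cd}\big).$$

Three replacements remain.

1. Since $\mathsf m$ is bounded, Lemma 5 gives $|\mathcal F(z_0,w)-\mathcal F_x(y)|\le C|y|\eta_0+Ce^{-cd}$.
2. By Jensen's inequality, $\ln\mathbb Ee^{-y\mathcal I}-\ln\mathcal Z(z_0)$ lies between the means of $-y(\mathcal I-\mathcal J(z_0))$ under $\mathbb Q_{z_0}$ and under $\mathbb Q_*$. Both laws are mild, so both means are $O(|y|N\eta_0)$ by (A4) and (A10).
3. We have $|\ln N-\ln(1/\eta_0)|\le N\eta_0$.

Since $N\eta_0\le C_1+Ne^{-c_1d}$, (4) follows. ∎

### 8. Proof of the Corollary

Let $w^y$ and $w^0$ be the projections onto $\mathbb U$ of solutions at the same $z\in\mathcal C$, with parameters $y$ and $0$. We have
$$\big(T^y_s(w^0)-T^0_s(w^0)\big)f=\operatorname{Cov}\big(f\circ\tilde g,\,e^{-y\tilde\psi}\big)\big/\mathbb Ee^{-y\tilde\psi}=O(|y|/d).$$
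By (A20), $\|w^y-w^0\|_2\le C(|y|/d+e^{-cd})$.

By Lemma 3, $q_s[w^0]-\mathfrak q_s$ has $L^4$ norm $O(d^{-1/2})$. Up to $O(d^{-3/2})$, its covariance is that of $m_{\bar s}$ times a real variable of variance $\alpha_{\bar s}\mathbb E\xi^4/d$. For $f=\mathrm{id}$, linearizing $\tilde g$ and $\tilde\psi$ shows that the display above equals
$$-\frac{y\,\mathbb E\xi^4}{\pi d}\,\alpha_{\bar s}m_s^2m_{\bar s}\operatorname{Im}u+O(|y|d^{-3/2}).$$
Then (A18) and (A7) give
$$\mathsf m(w^y)-\mathsf m(w^0)=-\frac{y\alpha\,\mathbb E\xi^4}{\pi d}\,u'\operatorname{Im}u+O(|y|d^{-3/2}+e^{-cd}).$$

Sum (A21) along $\mathcal C$. At $z=i$ we have $\operatorname{Im}u=0$. At $z=E+i0$, (A6) gives $(\operatorname{Im}u)^2=(\lambda_+-x)(x-\lambda_-)/4\alpha^2$. Combining the result with Theorem 1, we get, uniformly in $|y|\le Y$,
$$\ln\mathbb Ee^{-y\mathcal I}=-yA_N+\tfrac12y^2V(1+o(1))+O(|y|e_N+N^{-2}).$$
Here $A_N$ does not depend on $y$, and $e_N=1+d^{-1/2}\ln N=o(\sqrt V)$.

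Jensen's inequality at $y=\pm1/N$ gives $A_N=\mathbb E\mathcal I+O(e_N)$. Taking $y$ of order $V^{-1/2}$ shows that the moment generating function of $(\mathcal I-\mathbb E\mathcal I)/\sqrt V$ converges to the Gaussian one. For the tails, take $y=rt/V$ with $|r|\le2$. The cumulant generating function of $\mathcal I-\mathbb E\mathcal I$, divided by $t^2/V$, then tends to $r^2/2$. The Gärtner–Ellis theorem [17] gives the claim. ∎

## Appendix B: The rate function at large degree

We prove Theorem 2. Now $y=\theta d$, with $\theta$ fixed and small. We keep $\eta>0$ fixed as $N\to\infty$. The constants $c,C$ and the admissible range of $\theta$ will not depend on $\eta$. Under $\mathbb Q_z$ or $\mathbb Q_*$, the conditional density of one node is at most $e^{|\theta|d}$.

### 1. Large deviations for one node

Since $|v_i|\le C/\sqrt d$,
$$\ln\mathbb Ee^{tv_i}\le\min\Big(\frac{t^2}Ne^{C|t|/\sqrt d},\ \frac{C|t|}{\sqrt d}\Big)\le\frac{Ct^2}{d\ln(N/d)}.$$
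For fixed $\zeta$, decoupling gives
$$\mathbb E_ve^{d\,\zeta\cdot q_O}\le\mathbb E_v\exp\Big(\frac{Cd|\zeta|^2|v|^2}{\eta^2\ln(N/d)}\Big)=e^{o(d)}.$$
Hence $q_O$ is superexponentially small at speed $d$.

Suppose the empirical law of the $B_{ii}$ converges to $\nu$. Then $d^{-1}\ln\mathbb E_ve^{d\,\zeta\cdot q_D}$ converges to
$$\mathcal L_\nu(\zeta)=\alpha_{\bar s}\int\big(\mathbb Ee^{\xi^2\zeta\cdot b}-1\big)\,\nu(db).$$
By the Gärtner–Ellis theorem, $q_a$ obeys a large deviation principle at speed $d$. Its rate function is the Legendre transform $\mathcal L_\nu^*$.

If $\nu$ is supported within distance $1$ of $m_{\bar s}$, the Hessian of $\mathcal L_\nu$ is bounded on the unit disc. Therefore
$$\mathcal L^*_\nu(q)\ge c\min\big(1,\,|q-\alpha_{\bar s}\langle\nu\rangle|^2\big). \tag{B1}$$
Since $|B_{ii}|\le1/\eta$, every sequence of minors has a subsequence along which such a limit $\nu$ exists. The estimates below are thus uniform over the minors concerned.

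### 2. Concentration of the diagonal entries

Fix a small $\gamma$ and take $|\theta|\le c\gamma^4$. We claim that, under either tilt and at each $z\in\mathcal C$, the fraction of nodes with $|G_{aa}-m_s|>\gamma$ tends to zero in probability.

Descend the ladder of Lemma 2, which now has a fixed number of steps. If the claim holds at $z_{j+1}$, then it holds at $z_j$ with $K\gamma$ in place of $\gamma$, by (A11). By (A3), it also holds there for the minors, with a slightly larger $K$. Then (B1) gives
$$\mathbb Q\big(|q_a-\hat q_s|>\gamma^2\big)\le e^{|\theta|d-c'\gamma^4d}+o(1)\to0.$$
So $G_{aa}=g(\hat q_s)+O(\gamma^2)$ for all but $o(N)$ nodes. The remaining entries are bounded by $1/\eta$ and contribute $o(1)$ to the averages. By (A8), the claim holds at $z_j$.

Now take $\mathbb Q=\mathbb Q_z$. By (A5) and Varadhan's lemma [17], $q_a$ concentrates, conditionally on the minor, on the minimizers of $\mathcal L^*_\nu+\theta\psi$. By (B1), these lie within $C\gamma$ of $\mathfrak q_s$. In that neighbourhood the derivatives of $\psi$ are bounded uniformly in $\eta$.

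A minimizer satisfies $-\theta\nabla\psi(q)\in\partial\mathcal L_\nu^*(q)$. By Legendre duality, this means
$$q=\alpha_{\bar s}\int b\;\mathbb E\Big[\xi^2\exp\Big(-\frac\theta\pi\xi^2\operatorname{Im}(g(q)b)\Big)\Big]\,\nu(db). \tag{B2}$$
The right side is $C|\theta|$-Lipschitz in $q$. The minimizer is therefore unique and depends continuously on $\nu$.

By (A3), $\nu$ is the same for all nodes on one side. Thus every subsequential limit in law of the two empirical measures of the $G_{aa}$ is almost surely a pair of point masses, at $g_1$ and $g_2$ say. Equation (B2) becomes
$$g_s=g(r\alpha_{\bar s}g_{\bar s}),\qquad h'(r)=-\frac\theta\pi\operatorname{Im}(g_1g_2), \tag{B3}$$
with the same $r=1+O(\theta)$ on both sides. The first equation gives $g_s=r^{-1/2}m_s(z/\sqrt r)$.

### 3. Integration

Define $J$ by
$$dJ=\pi^{-1}\operatorname{Im}[(m_1+\alpha m_2)\,dz],\qquad J(i)=(1-\alpha)/2 .$$
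Then $J$ is constant on the imaginary axis, and $J(E+i0)=\Phi(x)$. By (A6),
$$\partial_rJ(z/\sqrt r)=\frac\alpha\pi\operatorname{Im}(g_1g_2).$$
So (B3) says that $r$ is a critical point of $\alpha h(r)+\theta J(z/\sqrt r)$. For small $\theta$, this function is strictly convex on a fixed interval $|r-1|\le c$. Hence $r$ is unique, and $N^{-1}\mathbb E_{\mathbb Q_z}\operatorname{Tr}G\to g_1+\alpha g_2$.

Integrating (A4) along $\mathcal C$ now gives
$$-\lim\frac1{Nd}\ln\mathbb Ee^{-\theta d\mathcal J(z)}=\min_{|r-1|\le c}\big[\alpha h(r)+\theta J(z/\sqrt r)\big].$$
Indeed, the two sides agree at $z=i$, and both have differential $\frac\theta\pi\operatorname{Im}[(g_1+\alpha g_2)\,dz]$.

By the claim of the preceding subsection, $\limsup N^{-1}\mathbb E|\operatorname{Tr}G|\le C$ under both $\mathbb Q_z$ and $\mathbb Q_*$. By Jensen's inequality and (A4), replacing $\mathcal J(E+i\eta)$ by $\mathcal I$ therefore costs $O(\eta)$. Letting $\eta\to0$ gives
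$$-\lim\frac1{Nd}\ln\mathbb Ee^{-\theta d\,\mathcal I}=\min_{|r-1|\le c}\big[\alpha h(r)+\theta\,\Phi(x/r)\big].$$

In the variable $k=\Phi(x/r)$, the function $\alpha h(x/\Phi^{-1}(k))$ is smooth and strictly convex near its zero $k=\Phi(x)$. The right side is thus differentiable for $\theta$ near $0$, and its derivative covers a neighbourhood of $\Phi(x)$. The Gärtner–Ellis theorem yields (6) and its lower-tail version. ∎
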